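\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CS}{C_\Sigma}
\newcommand{\eps}{\epsilon}
\newcommand{\mb}{\mathbf}

\begin{document}
\allowdisplaybreaks
\title{On the Sum Capacity of the Symmetric Gaussian Interference Channel
and the Irrationality Exponent of Its Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Etkin and Ordentlich used Roth's theorem to show that a fully connected
Gaussian interference channel with rational cross gains and irrational
algebraic direct gains has $K/2$ degrees-of-freedom. It was later found that
irrationality alone suffices. We show that Roth's exponent $2$ is exactly what
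is needed for the next term of the capacity to converge. For $K\ge3$ users,
unit cross gains and any common irrational direct gain $\alpha$, the limit
points of the sum capacity minus $(K/4)\log_2P$, as the power $P$ grows, form
an interval of length $(K/8)(\mu-2)\log_2(K-1)$, where $\mu$ is the
irrationality exponent of $\alpha$. This follows from an asymptotic formula
for the sum capacity in terms of the rational approximations of $\alpha$. The
formula is explicit when $\alpha^2\le K-1$, and otherwise contains one
constant defined by a variational problem. It extends to circulant channels
with non-zero integer cross gains, one of which is coprime to the sum of their
squares. We also raise the lower bound on the degrees-of-freedom of the
three-user rational example of Etkin and Ordentlich to $1.2968$.
\end{abstract}

\section{Introduction}

In a real, scalar $K$-user Gaussian interference channel (GIFC), $K$
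transmitters of power $P$ send independent messages to $K$ receivers, and
every receiver hears a fixed linear combination of the transmitted signals in
Gaussian noise. The largest total rate of reliable communication is the sum
capacity $\CS(P)$. Since it is rarely known exactly, much of the literature
concerns its growth with $P$. The coefficient of $(1/2)\log_2P$ in this growth
is called the degrees-of-freedom. It is at most $K/2$ when no gain is
zero~\cite{HN05}, and interference alignment attains this bound for almost all
time-varying~\cite{CJ08} and constant~\cite{MGMK14} gains.

Etkin and Ordentlich~\cite{EO09} discovered that for $K\ge3$ the
degrees-of-freedom depends on the arithmetic of the gains. Suppose that the
cross gains are non-zero rationals. They showed that $K/2$ is attained if the
direct gains are irrational algebraic numbers, and is not attained if they are
rational. The first of these results was deduced from Roth's
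theorem~\cite{Rot55} on rational approximation. Wu, Shamai and
Verd\'u~\cite{WSV15} later extended it to arbitrary irrational direct gains
(see also~\cite{SB16,GSJBS20}). Thus the degrees-of-freedom detects whether a
gain is rational, but not how well it can be approximated by rationals.

Less is known about the next term of $\CS(P)$. Ordentlich and
Erez~\cite{OE11} gave achievable rates at finite $P$ for integer cross gains.
For the symmetric channel, Ordentlich, Erez and Nazer~\cite{OEN14} determined
the sum capacity to within a constant number of bits per user, outside an
outage set of gains that changes with $P$. Niesen and
Maddah-Ali~\cite{NM13} proved a result of the same kind for the X channel, and
further upper bounds for the GIFC appear in~\cite{Nam15}. These results leave
open whether $\CS(P)-(K/4)\log_2P$ converges for a given channel, and how much
capacity is lost because a gain has good rational approximations.

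In this paper we answer both questions for the symmetric channel with an
arbitrary irrational gain, and for a wider class of circulant channels. We
consider $K\ge3$ users, indexed modulo $K$, with outputs
\begin{equation}
Y_j=\alpha X_j+S_j(X)+Z_j,\qquad S_j(X)=\sum_{t=1}^{K-1}c_tX_{j+t}.
\label{eq:channel}
\end{equation}
The noise is standard Gaussian, $\alpha$ is irrational, and the $c_t$ are
non-zero integers. Rational cross gains reduce to this case after scaling all
gains by a common factor, which only rescales $P$. We write
\[
k=c_1^2+\cdots+c_{K-1}^2 .
\]
The symmetric channel has $c_t=1$ for all $t$, and so $k=K-1$.

Two quantities appear in the results. The first measures how well $\alpha$ is
approximated by rationals at the precision relevant to the power $P$. With
logarithms to the base two, it is
\begin{equation}
w(P)=\sup_{p\in\Z,\ q\ge1}\frac{\ell_P(p/q)}{\log 2q},\qquad
\ell_P(x)=-\log\big(P^{-1/4}+P^{1/4}|\alpha-x|\big).
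\label{eq:w}
\end{equation}
The second does not depend on $P$, and is the benefit of adding a layer of
weak signals. For independent random vectors $G_1,\ldots,G_K$ in $\R^n$ with
finite second moments, and an independent standard Gaussian vector $Z$, let
\begin{equation}
\Phi(G)=\frac1{nK}\sum_{j=1}^K
\Big[h\big(\alpha G_j+S_j(G)+Z\big)-2h\big(S_j(G)+Z\big)+h(Z)\Big],
\qquad \Gamma=\sup_{n,G}\Phi(G).
\label{eq:gamma}
\end{equation}
We shall see that $\Gamma$ is finite, and that $\Gamma=0$ exactly when
$\alpha^2\le k$, that is, when the total interference is at least as strong as
the desired signal. In the following statements the channel is fixed and
$P\to\infty$.

\begin{theorem}
\label{thm:ach}
For every channel~(\ref{eq:channel}) with irrational $\alpha$,
\[
\frac{\CS(P)}K\ \ge\ \frac14\log\big((\alpha^2+k)P\big)+\frac\Gamma2
-(1+o(1))\,\frac{w(P)}4\log k .
\]
\end{theorem}

\begin{theorem}
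\label{thm:conv}
If, in addition, some $c_t$ is coprime to $k$, then
\[
\frac{\CS(P)}K\ =\ \frac14\log\big((\alpha^2+k)P\big)+\frac\Gamma2
-(1+o(1))\,\frac{w(P)}4\log k .
\]
\end{theorem}

The coprimality condition holds whenever some cross gain is $\pm1$. It is no
restriction for $K=3$, since $c_1$ and $c_2$ can be scaled to be coprime.

The irrationality exponent $\mu(\alpha)$ is the supremum of those $\mu$ for
which $|\alpha-p/q|<q^{-\mu}$ has infinitely many solutions. It takes every
value in $[2,\infty]$, and Roth's theorem says that it equals $2$ for
irrational algebraic numbers.

\begin{corollary}
\label{cor:roth}
Suppose that some $c_t$ is coprime to $k$ and that $\alpha$ is irrational. Let
$B=\frac K4\log(1+\alpha^2/k)+\frac K2\Gamma$.
\begin{enumerate}
\item[(a)] The limit points of $\CS(P)-\frac K4\log P$ in the extended real
line form the interval
\[
\Big[\,B-\frac K8\big(\mu(\alpha)-2\big)\log k,\ \ B\,\Big].
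\]
\item[(b)] The difference $\CS(P)-\frac K4\log P$ converges if and only if
$\mu(\alpha)=2$. In particular, for irrational algebraic $\alpha$ with
$\alpha^2\le k$,
\[
\CS(P)=\frac K4\log\Big(\Big(1+\frac{\alpha^2}k\Big)P\Big)+o(1).
\]
\item[(c)] For every function $\psi(P)=o(\log P)$ there is an irrational
$\alpha\in(0,1)$ such that $\CS(P)\le\frac K4\log P-\psi(P)$ for arbitrarily
large $P$.
\end{enumerate}
\end{corollary}

For these channels, the corollary shows how far the first theorem
of~\cite{EO09} can be improved. Under its hypothesis, the sum capacity equals
$(K/4)\log P$ plus a constant, with a vanishing error. This improved statement
implies Roth's theorem, so no weaker Diophantine input could prove it. For
general irrational gains, the error $o(\log P)$ cannot be improved at all. As
an illustration, take the symmetric channel with three users. For
$\alpha=\sqrt2$ we get $\CS(P)=\frac34\log(2P)+o(1)$. For Champernowne's
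number $\alpha=0.123456789101112\ldots$, which has exponent
$10$~\cite{Amo91}, the difference $\CS(P)-\frac34\log P$ oscillates, and its
upper and lower limits are exactly three bits apart.

The codes behind Theorem~\ref{thm:ach} are projections into $\R^n$ of a
lattice of rank about $w(P)n$. The additional rank keeps the desired signal
apart from the interference when $\alpha$ is close to a rational, but it also
increases the entropy of the interference. Theorem~\ref{thm:conv} says that
every code pays this price. Its proof rests on an upper bound for the entropy
of a sum of dilates $pV+qV'$. Bounds of order $\log\max\{|p|,|q|\}$ are due to
Bukh~\cite{Buk08} for sets, and appear for entropy in~\cite{WSV15}
and~\cite{Tao25}. Those bounds lose a constant factor. We need, and prove, the
best leading constant, uniformly in the dimension.

Section~\ref{sec:notation} fixes notation and gives the elementary properties
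of $w$ and $\Gamma$, from which Corollary~\ref{cor:roth} is deduced.
Theorems~\ref{thm:ach} and~\ref{thm:conv} are proved in
Sections~\ref{sec:ach} and~\ref{sec:conv}, each of which opens with an
outline. Section~\ref{sec:example} applies the idea behind our codes to the
three-user rational example of~\cite{EO09}, and
Section~\ref{sec:conclusion} lists what remains open.

\section{Notation and definitions}
\label{sec:notation}

We write $H$, $h$ and $I$ for entropy, differential entropy and mutual
information, all in bits. Codewords of length $n$ have squared norm at most
$nP$, and $\CS(P)$ is the supremum of the sum rates achievable with vanishing
average error probability. We use two standard facts~\cite{EK11}. By Fano's
inequality,
\begin{equation}
\CS(P)\le\sup\frac1n\sum_jI(X_j;Y_j),
\label{eq:fano}
\end{equation}
where the supremum is over $n$ and independent inputs in $\R^n$ with
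$\|X_j\|^2\le nP$. By random coding with coded time sharing,
\begin{equation}
\CS(P)\ge\frac1n\sum_jI(X_j;Y_j|T)
\label{eq:tin}
\end{equation}
whenever the inputs are conditionally independent given $T$ and
$\E\|X_j\|^2<nP$.

\begin{lemma}
\label{lem:w}
Let $\alpha$ be irrational. For large $P$ the supremum in~(\ref{eq:w}) is
attained, and the maximizing denominators tend to infinity with $P$.
Furthermore $w(P)=o(\log P)$, and the limit points of $w(P)$ form the interval
$[1,\mu(\alpha)/2]$.
\end{lemma}
\begin{proof}
Dirichlet's theorem gives $q\le P^{1/4}$ and $p$ with
$|\alpha-p/q|\le1/(qP^{1/4})$. Then $\ell_P(p/q)\ge\log(q/2)$, and
$q\to\infty$ because $\alpha$ is irrational. Hence $w(P)\ge1-o(1)$. We always
have $\ell_P\le\frac14\log P$. For fixed $q_0$ and large $P$, we have
$\ell_P(p/q)<0$ for all $q\le q_0$. These facts give the first assertion, and
also $w(P)\le(\log P)/(4\log2q_0)$ for large $P$. Thus $w(P)=o(\log P)$.

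Let $p_i/q_i$ be the convergents of $\alpha$ and take $P=q_i^4$. If $q\ge q_i$
then $\ell_P(p/q)\le\log q$. If $q<q_i$, the best approximation property of
convergents gives $|q\alpha-p|\ge|q_{i-1}\alpha-p_{i-1}|>1/(2q_i)$, so that
$\ell_P(p/q)\le\log2q$. Therefore $\liminf w(P)=1$.

With $\eta=|\alpha-p/q|$, the arithmetic-geometric mean inequality gives
\begin{equation}
\ell_P(p/q)\le\tfrac12\log(1/\eta)-1,\quad\text{with equality at }P=\eta^{-2}.
\label{eq:peak}
\end{equation}
Since only large denominators matter, $\limsup w(P)=\mu(\alpha)/2$. Finally,
$w$ is a supremum of $\frac14$-Lipschitz functions of $\log P$. It is
therefore continuous, and its limit points form an interval.
\end{proof}

\begin{lemma}
\label{lem:gamma}
If $\alpha^2\le k$ then $\Gamma=0$. If $\alpha^2>k$ then
\[
0<\frac12\log\frac{(\alpha^2+k)^2}{4k\alpha^2}\le\Gamma\le
\frac12\log\frac{\alpha^2}k .
\]
\end{lemma}
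\begin{proof}
For the lower bounds take $G=0$ and, when $\alpha^2>k$, Gaussian variables of
variance $(\alpha^2-k)/(k(\alpha^2+k))$. For the upper bounds let
$V_j=G_j+Z_j/\sqrt k$ with independent standard Gaussian vectors $Z_j$. Then
\begin{align*}
h(\alpha G_j+S_j(G)+Z)-h(S_j(G)+Z)&\le I(G_j;\alpha G_j+Z)\\
&\le h(V_j)-h(Z)+\tfrac n2\log\max\{\alpha^2,k\}.
\end{align*}
The entropy power inequality, in its linear form~\cite{Lie78}, gives
\[
h(S_j(G)+Z)=h(S_j(V))\ge\sum_t\frac{c_t^2}k\,h(V_{j+t})+\frac n2\log k .
\]
Subtracting and summing over $j$ cancels the terms $h(V_j)$ and gives the
result.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:roth} from Theorem~\ref{thm:conv}]
Parts (a) and (b) follow from the two lemmas and Roth's theorem. For (c),
construct $\alpha$ through its continued fraction. Once $q_i$ is fixed, choose
the next partial quotient so large that
$(\frac14\log P-1)/\log2q_i\ge i(1+|\psi(P)|)$ for all
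$P\ge(q_iq_{i+1})^2$. The power $P_i=|\alpha-p_i/q_i|^{-2}$ lies in this
range, so~(\ref{eq:peak}) gives $w(P_i)\ge i(1+|\psi(P_i)|)$.
\end{proof}

\section{Achievable rates from projected lattices}
\label{sec:ach}

This section proves Theorem~\ref{thm:ach}. In outline, each transmitter draws
a Gaussian point from a coset of a common random lattice in $\R^{rn}$, where
$r$ is slightly larger than $w(P)$. It sends only the first $n$ coordinates,
together with a weak signal. Since the cross gains are integers, the
interfering points add up to a point in a known coset of the same lattice.
Each receiver decodes this sum jointly with its own point, removes both, and
then decodes its weak signal. There are two kinds of error. Linearly
independent pairs of error vectors are controlled by a volume computation,
which produces the loss $(r/4)\log k$. Linearly dependent pairs correspond to
rational numbers $p/q$, and the choice $r>w(P)$ eliminates all of them.

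The codebooks are a Gaussian version of Meyer's cut-and-project
sets~\cite{Mey72}. Joint decoding of two codewords of one linear code, with
dependent error patterns treated separately, is due to Ordentlich and
Erez~\cite{OE11}. The use of a Gaussian vector modulo the lattice as a public
dither follows~\cite{CDL19}. We need the following classical formulas.

\begin{lemma}[Siegel~\cite{Sie45}, Rogers~\cite{Rog55}]
\label{lem:rogers}
Let $m\ge3$, and let $\Lambda\subset\R^m$ be drawn from the invariant
probability measure on lattices of covolume $v$. The expected number of
non-zero points of $\Lambda$ in a Borel set $\mathcal A\subset\R^m$ is
$\mathrm{vol}(\mathcal A)/v$. The expected number of linearly independent
pairs $(a,b)\in\Lambda^2$ in a Borel set $\mathcal B\subset\R^{2m}$ is
$\mathrm{vol}(\mathcal B)/v^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
Fix $\eps\in(0,1)$ and choose $G$ with $\Phi(G)\ge\Gamma-\eps$. By
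concatenating independent copies of the $K$ cyclic shifts of $G$, we may
assume that the entropies per dimension of
\[
N_j=\alpha G_j+S_j(G)+Z_j\qquad\text{and}\qquad S_j(G)+Z_j
\]
do not depend on $j$. Call them $\nu_1$ and $\nu_0$, so that
$\Phi(G)=\nu_1-2\nu_0+\frac12\log2\pi e$. Let $P_0$ exceed the second moments
per dimension of all $G_j$ and $N_j$. Take $P$ large, put $P'=P-P_0\ge P/2$,
and write $w=w(P)$. Choose a rational $r$ with
$(1+\eps)w\le r\le(1+2\eps)w$. By Lemma~\ref{lem:w} we have $w\ge1/2$ and
$r>1$. Define $\rho$ by
\begin{equation}
2\rho=\tfrac12\log\big(2\pi e(\alpha^2+k)P'\big)-\nu_1-\tfrac r2\log k-2\eps .
\label{eq:rho}
\end{equation}

We keep $P$ fixed and let $n\to\infty$ through multiples of the length of $G$
for which $m=rn$ is an integer. From now on $G_j$ denotes a vector of length
$n$ made of independent copies of the original one. Let $\Lambda\subset\R^m$
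be a random lattice of covolume $v=(2\pi e)^{m/2}2^{-n\rho}$, and let
$U_1,\ldots,U_K$ be standard Gaussian vectors in $\R^m$. All these objects are
independent. With $\Pi$ the projection onto the first $n$ coordinates, set
\[
X_j=\sqrt{P'}\,\Pi U_j+G_j,\qquad
T=(\Lambda,\,U_1+\Lambda,\ldots,U_K+\Lambda).
\]
These inputs meet the conditions of~(\ref{eq:tin}).

Fix a receiver $j$, and abbreviate $U_j$, $S_j(U_1,\ldots,U_K)$, $N_j$, $Y_j$
to $U,S,N,Y$. Then $Y=\sqrt{P'}\,\Pi(\alpha U+S)+N$. The cosets $U+\Lambda$
and $S+\Lambda$ are determined by $T$, while $(U,S,Y)$ is independent of
$\Lambda$. We have $h(U,S|Y)=h(U,S)-h(Y)+h(N)\le n\lambda$, where
\[
\lambda=r\log2\pi e+\tfrac r2\log k
-\tfrac12\log\big(2\pi e(\alpha^2+k)P'\big)+\nu_1 .
\]
Let $f$ be the conditional density of $(U,S)$ given $Y$, and let
$\mathcal L(y)$ be the set of pairs $(u,s)$ with
\begin{gather*}
f(u,s|y)\ge2^{-n(\lambda+\eps)},\qquad \|u\|^2\le2m,\qquad\|s\|^2\le2km,\\
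\|y-\sqrt{P'}\,\Pi(\alpha u+s)\|^2\le2nP_0 .
\end{gather*}
Its volume is at most $2^{n(\lambda+\eps)}$. By the law of large numbers,
$(U,S)\in\mathcal L(Y)$ with probability tending to one. The receiver looks
for a unique point of $\mathcal L(Y)$ in the two known cosets. Condition on a
value of $(U,S,Y)$ with $(U,S)\in\mathcal L(Y)$. The receiver then fails only
if $(U+a,S+b)\in\mathcal L(Y)$ for some non-zero $(a,b)\in\Lambda^2$.

\emph{Independent pairs.} By Lemma~\ref{lem:rogers} and~(\ref{eq:rho}), the
expected number of linearly independent such pairs is at most
$v^{-2}2^{n(\lambda+\eps)}=2^{-n\eps}$.

\emph{Dependent pairs.} Any other non-zero pair is $(qx,-px)$, with
$x\in\Lambda\setminus\{0\}$ and coprime integers $p$ and $q\ge0$. Put
$M=\max\{|p|,q\}$. The three norm conditions imply
\[
M^2\|x\|^2+P(q\alpha-p)^2\|\Pi x\|^2\le C_1^2m,\qquad C_1^2=8k+16P_0 .
\]
A ball of radius $C_1\sqrt m$ in $\R^m$ has volume at most
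$(2\pi eC_1^2)^{m/2}$. So the expected number of non-zero lattice points in
this ellipsoid is at most $\theta_{p,q}^n$, where
\[
\theta_{p,q}=2^\rho\Big(\frac{C_1}M\Big)^r
\Big(1+\frac{P(q\alpha-p)^2}{M^2}\Big)^{-1/2}.
\]

We claim that, if $P$ is large enough, $\theta_{p,q}\le1/2$ for all $p,q$.
Note that $2^\rho=O(P^{1/4})$. First suppose that $|p|\le(|\alpha|+1)q$ and
$q>q_0$, where $q_0\ge C_1$. Then $q\le M\le(|\alpha|+1)q$. By the definition
of $w$, and with $C_2$ independent of $P$ and $q_0$,
\[
\theta_{p,q}\le C_2\,2^{\ell_P(p/q)}(C_1/q)^r
\le C_2(2q)^w(C_1/q)^{(1+\eps)w}
=C_2\big(2C_1^{1+\eps}q^{-\eps}\big)^w .
\]
As $w\ge1/2$, we can fix $q_0$, independently of $P$, so that this is at most
$1/2$. For all remaining pairs, $|q\alpha-p|/M$ is bounded below by a positive
constant. Indeed, it is at least $1/(|\alpha|+1)$ when $|p|>(|\alpha|+1)q$,
and only finitely many other pairs remain. For these pairs
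$\theta_{p,q}=O(C_1^rP^{-1/4})$, which tends to zero because $r=o(\log P)$.
This proves the claim.

For fixed $P$ we also have $\theta_{p,q}=O(1/M)$, so that
$\sum\theta_{p,q}^3<\infty$. It follows that
$\sum\theta_{p,q}^n\le2^{3-n}\sum\theta_{p,q}^3\to0$ as $n\to\infty$. The
receiver therefore has estimates $\hat U$ and $\hat N$, which are functions of
$(Y,T)$ and equal $U$ and $N$ with probability tending to one.

\emph{The rate.} Let $\varphi$ be the density of $U$, and $\varphi_\Lambda$
its periodization, which is a probability density on a cell of volume $v$. The
conditional probability of the point $U$ given $T$ is
$\varphi(U)/\varphi_\Lambda(U)$. With probability tending to one,
$\varphi(U)\le(2\pi e)^{-m/2}2^{n\eps}$ and
$\varphi_\Lambda(U)\ge2^{-n\eps}/v$. Let $\imath$ be the information density
of the pair $(G_j,N)$, whose mean is $n(\nu_1-\nu_0)$. Then the event
\[
\mathcal E=\Big\{\hat U=U,\quad
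\frac{\varphi(U)}{\varphi_\Lambda(U)}\le2^{-n(\rho-2\eps)},\quad
\imath(G_j;\hat N)\ge n(\nu_1-\nu_0-\eps)\Big\}
\]
has probability tending to one. If $(U,G_j)$ is instead drawn independently of
$Y$ given $T$, then $\mathcal E$ has probability at most
$2^{-n(\rho+\nu_1-\nu_0-3\eps)}$. Here we used Markov's inequality and the
identity $\E\,2^{\imath(G_j;y)}=1$, valid for each fixed $y$. Data processing
for relative entropy now gives
\[
\liminf_{n\to\infty}\frac1nI(X_j;Y|T)
=\liminf_{n\to\infty}\frac1nI(U,G_j;Y|T)\ge\rho+\nu_1-\nu_0-3\eps .
\]
By~(\ref{eq:tin}) and~(\ref{eq:rho}), for all large $P$,
\[
\frac{\CS(P)}K\ge\frac14\log\big((\alpha^2+k)P'\big)+\frac{\Gamma-\eps}2
-(1+2\eps)\frac w4\log k-4\eps .
\]
Since $\eps$ is arbitrary and $w\ge1/2$, the theorem follows.
\end{proof}

\section{The matching upper bound}
\label{sec:conv}

We now prove Theorem~\ref{thm:conv}. Call a random vector \emph{regular} if it
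has a finite second moment and a finite differential entropy. For independent
regular vectors $V_1,\ldots,V_K$ in $\R^d$, define
\begin{equation}
\sigma(V)=\frac1K\sum_{j=1}^K\big[h(S_j(V))-h(V_j)\big].
\label{eq:sigma}
\end{equation}
This is the entropy gained, on average, in forming the interference. For
identically distributed Gaussian vectors it equals $(d/2)\log k$.

The proof has three steps. We first show that the rate of any code is reduced
by the excess of $\sigma$ over its Gaussian value, where $\sigma$ is evaluated
on noisy versions of the inputs. Next, in the main lemma, we show that forming
a sum of dilates by $p$ and $q$ adds no more entropy, to leading order, than
it would add to a Gaussian vector of dimension $2\sigma/\log k$. Finally, a
good code must gain much entropy in a sum of dilates by $\alpha$ and $1$, and
hence in one by $p$ and $q$ when $p/q$ is close to $\alpha$. This forces the
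effective dimension $2\sigma/\log k$ to be at least about $(w(P)+1)n$. The
noise accounts for $n$ of it, and the rest is the loss in the theorem.

\subsection{A supporting information theoretic result}

\begin{lemma}
\label{lem:rate}
Let $X_1,\ldots,X_K$ be independent inputs in $\R^n$ with $\|X_j\|^2\le nP$,
and let $R=\frac1{nK}\sum_jI(X_j;Y_j)$. Let $s\ge1$ and $Q_j=X_j+sZ_j'$, with
new independent standard Gaussian vectors $Z_j'$. Then
\[
2R\le\frac12\log\big(1+(\alpha^2+k)P\big)+\Gamma+\frac12\log(k+s^{-2})
-\frac{\sigma(Q)}n .
\]
\end{lemma}
\begin{proof}
Put $J_j=S_j(X)+Z_j$, so that $I(X_j;Y_j)=h(Y_j)-h(J_j)$. The Gaussian bound
on $h(Y_j)$ gives
\[
2R=\frac1{nK}\sum_j\big[h(Y_j)-h(Z_j)\big]+\Phi(X)
\le\frac12\log\big(1+(\alpha^2+k)P\big)+\Phi(X).
\]
The inputs remain independent given $Q=(Q_1,\ldots,Q_K)$. Applying the
definition of $\Gamma$ to their conditional laws and averaging, we get
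\[
\Phi(X)\le\Gamma+\frac1{nK}\sum_j\big[I(Y_j;Q)-2I(J_j;Q)\big].
\]
The pair $(X_j,Q_j)$ is independent of $(J_j,(Q_i)_{i\ne j})$. Hence
\[
I(Y_j;Q)\le I(X_j,J_j;Q)=h(Q_j)-\tfrac n2\log(2\pi es^2)+I(J_j;Q).
\]
Since $S_j(Q)-J_j$ is Gaussian with variance $ks^2+1$ in each coordinate,
\[
I(J_j;Q)\ge I(J_j;S_j(Q))\ge h(S_j(Q))-\tfrac n2\log\big(2\pi e(ks^2+1)\big).
\]
Thus $I(Y_j;Q)-2I(J_j;Q)\le h(Q_j)-h(S_j(Q))+\frac n2\log(k+s^{-2})$, and it
remains to sum over $j$.
\end{proof}

\subsection{Supporting results on the entropy of sums}

No constant in this subsection or the next depends on the dimension $d$ or on
the distributions involved. For $A$ with a finite second moment and $B$
regular, let
\[
D(A,B)=h(A+B)-h(B)=I(A;A+B)\ge0,
\]
computed for independent versions of $A$ and $B$. Note that
$D(\lambda A,\lambda B)=D(A,B)$ for real $\lambda\ne0$. The next lemma
collects forms of the Kaimanovich--Vershik and Ruzsa
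inequalities~\cite{KV83,Tao10,GMT25}. Every second argument of $D$ is assumed
to be regular.

\begin{lemma}
\label{lem:calc}
\begin{enumerate}
\item[(a)] For independent $A,A',B$, we have $D(A,B+A')\le D(A,B)$ and
$D(A+A',B)\le D(A,B)+D(A',B)$.
\item[(b)] $D(A,B)\le D(A,W)+D(W,B)$.
\item[(c)] Let $A_1,\ldots,A_N$ have any joint law, let $B_1,\ldots,B_N$ be
independent, and let the reals $\lambda_i$ be not all zero. Then
$D(\sum\lambda_iA_i,\sum\lambda_iB_i)\le\sum D(A_i,B_i)$.
\item[(d)] For every non-zero integer $a$, we have
$D(V,aV)\le D(aV,V)\le3|a|D(V,V)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first part of (a) is data processing. The second follows from it and the
identity $D(A+A',B)=D(A,A'+B)+D(A',B)$. Similarly,
$D(A,B)\le D(A+W,B)=D(A,W+B)+D(W,B)$ gives (b). By data processing, the left
side of (c) is at most
$I\big((A_i)_i;(A_i+B_i)_i\big)\le\sum[h(A_i+B_i)-h(B_i)]$.

For (d), let $V',V''$ be independent copies of $V$. Then
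\[
h(V+V'')+h(V'+V'')\ge h(V-V',\,V'+V'')\ge h(V-V')+h(V''),
\]
so $D(-V,V)\le2D(V,V)$. If $W$ is a sum of $|a|$ independent copies of $V$,
then $D(aV,W)\le2|a|D(V,V)$ by (c), and $D(W,V)\le|a|D(V,V)$ by (a). Now use
(b) and the identity $D(V,aV)=D(aV,V)-d\log|a|$.
\end{proof}

\begin{lemma}
\label{lem:compare}
There is a constant $C_0$, depending only on the cross gains, such that
$D(V_i,V_l)\le C_0\sigma(V)$ for all independent regular $V_1,\ldots,V_K$ and
all $i,l$.
\end{lemma}
\begin{proof}
For fixed $u$, the numbers $h(S_j(V))-h(V_{j+u})$ are non-negative, and their
sum over $j$ is $K\sigma(V)$. So for $t\ne u$,
\[
D(c_tV_{j+t},c_uV_{j+u})\le h(S_j(V))-h(c_uV_{j+u})\le K\sigma(V).
\]
Since $K\ge3$, any two users $i\ne l$ both interfere at some receiver. There
are thus cross gains $a,b$ for which $D(aV_i,bV_l)$ and $D(bV_l,aV_i)$ are at
most $K\sigma(V)$. By Lemma~\ref{lem:calc}(b), $D(V_i,V_i)\le2K\sigma(V)$ for
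every $i$, and
$D(V_i,V_l)\le D(V_i,aV_i)+D(aV_i,bV_l)+D(bV_l,V_l)$.
Lemma~\ref{lem:calc}(d) completes the proof.
\end{proof}

The sharp constant comes from the following inequality. The matrices in its
proof are weighted versions of the signed adjacency matrices of the cube used
by Huang~\cite{Hua19}.

\begin{lemma}
\label{lem:clifford}
Let $V$ be regular and have the same law as $-V$. Let $S=\sum_tc_tV^{(t)}$,
with independent copies $V^{(t)}$ of $V$. Let $c$ be one of the cross gains,
and put $\beta=k/c^2$ and $\tau=h(S)-h(cV)$. Then for every integer $b\ge1$,
\[
D(\beta^bV,V)\le D(V,V)+2b\tau .
\]
\end{lemma}
\begin{proof}
Order the gains so that $c=c_1$, and put $a_t=c_t/c$ and $S'=S/c$. Then
$\tau=h(S')-h(V)$. Start with the $1\times1$ zero matrix and, for
$t=2,\ldots,K-1$, make the substitution
\[
\mathsf A\ \longmapsto\
\begin{bmatrix}\mathsf A&a_t\mathsf I\\ a_t\mathsf I&-\mathsf A\end{bmatrix}.
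\]
The result is an $N\times N$ matrix with $\mathsf A^2=(\beta-1)\mathsf I$. The
non-zero entries in each of its rows are $a_2,\ldots,a_{K-1}$, up to sign.

Let $W$ have a finite second moment. Let $\mb V,\mb V',\mb W$ be independent
columns, each of $N$ independent copies of $V$, $V$ and $W$ respectively. Set
\[
\mb Y_1=\mathsf A\mb V+\mb V',\qquad \mb Y_2=\mb V-\mathsf A\mb V' .
\]
By the symmetry of $V$, every entry of $\mb Y_1$ and $\mb Y_2$ has the law of
$S'$. Moreover $\mathsf A\mb Y_1+\mb Y_2=\beta\mb V$. Since a shear preserves
differential entropy,
\begin{align*}
Nh(S')+Nh(S'+W)&\ge h(\mb Y_1,\mb Y_2+\mb W)=h(\mb Y_1,\beta\mb V+\mb W)\\
&\ge h(\beta\mb V+\mb W)+h(\mb Y_1|\mb V,\mb W)=Nh(\beta V+W)+Nh(V).
\end{align*}
As $S'$ is $V^{(1)}$ plus an independent vector, Lemma~\ref{lem:calc}(a) gives
$h(S'+W)\le h(V+W)+\tau$. Therefore
\[
h(\beta V+W)\le h(V+W)+2\tau .
\]
Scaling $V$ does not change $\tau$. Apply the last inequality to
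$V,\beta V,\ldots,\beta^{b-1}V$, each time with $W$ an independent copy of the
original $V$, and add.
\end{proof}

To pass from powers of $\beta$ to arbitrary multipliers we use digit
expansions, as in~\cite{Buk08}. The important feature of the next lemma is
that the size of the digits affects only an additive constant. A related
regrouping of digits was used for sets in~\cite{BZ17}.

\begin{lemma}
\label{lem:digits}
Let $V,V'$ be independent copies of a regular vector and let $\xi\ne0$ be
real. Let $x=\sum_{i=0}^ma_i\xi^i$ and $x'=\sum_{i=0}^ma_i'\xi^i$, with
integers $|a_i|,|a_i'|\le L$. Then, for a constant $C(L)$,
\[
D(xV+x'V',V)\le\big(C(L)+2m\big)D(V,V)+mD(\xi V,V).
\]
\end{lemma}
\begin{proof}
Write $\delta=D(V,V)$ and $e_i=(a_i,a_i')$. For each pair of digits
$e=(a,a')$, let $\lambda_e=\sum_{i:\,e_i=e}\xi^i$, so that
$xV+x'V'=\sum_e\lambda_e(aV+a'V')$. We may assume that some
$\lambda_e\ne0$. Take independent copies $V_e$ and $W_i$ of $V$, and put
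\[
A=\sum_e\lambda_eV_e=\sum_{i=0}^m\xi^iV_{e_i},\qquad
B_m=\sum_{i=0}^m\xi^iW_i .
\]
Applying Lemma~\ref{lem:calc}(c) to each of the two expressions for $A$ gives
\[
D(xV+x'V',A)\le\sum_eD(aV+a'V',V)\le6L(2L+1)^2\delta,\qquad
D(A,B_m)\le(m+1)\delta .
\]
The vector $B_m$ has the law of $\xi B_{m-1}$ plus an independent copy of $V$.
Hence $D(B_m,V)\le\delta+D(B_{m-1},V)+D(\xi V,V)$, and by induction
$D(B_m,V)\le(m+1)\delta+mD(\xi V,V)$. Lemma~\ref{lem:calc}(b) combines the
three bounds.
\end{proof}

\subsection{Main lemma}

Fix integers $p\ne0$ and $q\ge1$. For a regular vector $A$ in $\R^d$ with an
independent copy $A'$, write
\[
\Delta(A)=h(pA+qA')-h(A)=D(pA,qA)+d\log q .
\]
By Lemma~\ref{lem:calc}(b), any two regular vectors in $\R^d$ satisfy
\begin{equation}
\Delta(A)\le\Delta(B)+D(A,B)+D(B,A).
\label{eq:lip}
\end{equation}

\begin{lemma}
\label{lem:main}
Suppose that some $c_t$ is coprime to $k$. For every $\eps>0$ there is a
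constant $C$, depending only on $\eps$ and the cross gains, with the following
property. For all $d$, all independent regular $V_1,\ldots,V_K$ in $\R^d$, and
all integers $p\ne0$ and $q\ge1$,
\[
\Delta(V_1)\le\Big((2+\eps)\frac{\log M}{\log k}+C\Big)\sigma(V),\qquad
M=\max\{|p|,q\}.
\]
\end{lemma}

Identically distributed Gaussian vectors show that the constant $2$ cannot be
lowered.

\begin{proof}
\emph{Step 1: a common symmetric law.} Suppose that all $V_j$ have the same
law, which is also the law of $-V_1$. Let $c$ be a cross gain coprime to $k$,
and take $\beta$ and $\tau$ from Lemma~\ref{lem:clifford}. Then
$\sigma(V)=\tau+d\log|c|$, and $\delta=D(V_1,V_1)\le C_0\sigma(V)$. Fix an
integer $b\ge3C_0/\eps$, and put
\[
\kappa=k^b,\qquad g=c^{2b},\qquad \xi=\kappa/g=\beta^b,\qquad
m=\lceil\log M/\log\kappa\rceil .
\]
The integers $g<\kappa$ are coprime. So, given an integer $z$ with
$|z|\le\kappa^m$, we can successively choose
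$a_0,\ldots,a_{m-1}\in\{0,\ldots,\kappa-1\}$ such that
$z-\sum_{i<m}a_i\kappa^ig^{m-i}$ is a multiple $a_m\kappa^m$ of $\kappa^m$.
Then $|a_m|\le1+\kappa g/(\kappa-g)\le1+\kappa^2$, and
$z/g^m=\sum_{i\le m}a_i\xi^i$. Lemma~\ref{lem:digits} therefore applies to
$x=p/g^m$ and $x'=q/g^m$ with $L=1+\kappa^2$. Together with
Lemma~\ref{lem:clifford}, it gives
\begin{align*}
\Delta(V_1)&\le D(xV_1+x'V_1',V_1)+dm\log g\\
&\le\big(C(L)+3m\big)\delta+2bm\big(\tau+d\log|c|\big)
\le\big(C_0C(L)+(2+\eps)bm\big)\sigma(V).
\end{align*}
Since $bm\le\log M/\log k+b$, this is the required bound.

\emph{Step 2: general laws.} Put $\omega=(2+\eps)\log M/\log k$. Call
$\theta\in[0,1]$ admissible if there is a constant $C$ such that
\[
\theta\,\Delta(V_1)\le(\omega+C)\,\sigma(V)
\]
for all $d$, $V$, $p$ and $q$. Zero is admissible because $\sigma\ge0$. We
shall show that if $\theta$ is admissible, then so is
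$(1+(2K-1)\theta)/(2K)$. Iteration then gives admissible values arbitrarily
close to one, which proves the lemma because $\eps$ is arbitrary. The
splitting we use is a form of the fibring inequality of~\cite{GGMT25}.

Take $2K$ independent copies $V^{(1)},\ldots,V^{(2K)}$ of the whole tuple $V$.
Define
\[
T_j=\big(V^{(u)}_{j+u}\big)_{u=1}^{2K},\qquad
F_j=\big(V^{(u)}_{j+u}\big)_{u=1}^{2K-1},\qquad
U_j=\sum_{u=1}^KV^{(u)}_{j+u}-\sum_{u=K+1}^{2K}V^{(u)}_{j+u}.
\]
The $T_j$ are independent. Since $\sigma$ is invariant under cyclic shifts of
the users, $\sigma(T)=2K\sigma(V)$. Each $U_j$ is a difference of two
independent copies of $V_1+\cdots+V_K$, so Step~1 applies to the tuple $U$.

Let $\tilde F_j$ have the conditional law of $F_j$ given $U_j$, which is
regular almost surely. Given the whole tuple $U$, the $F_j$ are independent
and have these laws. The map $T_j\mapsto(U_j,F_j)$ is linear, preserves
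volume, and is the same for all $j$. Therefore
\[
h(T_j)=h(U_j)+h(F_j|U_j),\qquad
h(S_j(T))\ge h(S_j(U))+h(S_j(F)|U).
\]
With $\E$ denoting the average over $U$, it follows that
\begin{equation}
\sigma(U)+\E\,\sigma(\tilde F)\le2K\sigma(V).
\label{eq:fibre}
\end{equation}

We next compare the values of $\Delta$. By Lemmas~\ref{lem:calc}
and~\ref{lem:compare}, the quantities $D(U_1,V_1)$, $D(V_1,U_1)$ and
$D(F_1,F_1)$ are $O(\sigma(V))$. Also, $\Delta$ is additive over independent
blocks. Hence~(\ref{eq:lip}) gives
\[
\Delta(U_1)\ge\Delta(V_1)-O(\sigma(V)),\qquad
\Delta(F_1)\ge(2K-1)\Delta(V_1)-O(\sigma(V)).
\]
The last block of $T_1$ has the law of $V_1$, so
$I(F_1;U_1)=h(U_1)-h(V_1)\le D(U_1,V_1)$. With $F_1'$ an independent copy of
$F_1$,
\begin{align*}
\E\big[D(F_1,\tilde F_1)+D(\tilde F_1,F_1)\big]
&=2h(F_1+F_1'|U_1)-h(F_1)-h(F_1|U_1)\\
&\le2D(F_1,F_1)+I(F_1;U_1)=O(\sigma(V)).
\end{align*}
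By~(\ref{eq:lip}) again,
$\E\,\Delta(\tilde F_1)\ge(2K-1)\Delta(V_1)-O(\sigma(V))$. Now apply Step~1 to
$U$, the admissibility of $\theta$ to $\tilde F$, and then~(\ref{eq:fibre}).
For suitable constants $C'$ and $C''$,
\begin{align*}
\big(1+(2K-1)\theta\big)\Delta(V_1)
&\le\Delta(U_1)+\theta\,\E\,\Delta(\tilde F_1)+O(\sigma(V))\\
&\le(\omega+C')\big(\sigma(U)+\E\,\sigma(\tilde F)\big)+O(\sigma(V))\\
&\le2K(\omega+C'')\,\sigma(V).\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}

Fix $\eps\in(0,1)$ and $s\ge1$. Let $P$ be large and write $w=w(P)\ge1/2$.
Take $X$, $R$ and $Q$ as in Lemma~\ref{lem:rate}, and put
$\bar\sigma=\sigma(Q)/n$. All estimates below are uniform in $n$ and $X$.
By~(\ref{eq:fano}) and Theorem~\ref{thm:ach}, it is enough to bound $R$ from
above. We may assume that
\begin{equation}
R\ge\tfrac14\log P-\tfrac w4\log k,
\label{eq:good}
\end{equation}
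since otherwise the desired bound already holds.

Revealing all interferers but one to receiver $j$ gives
\[
I(X_j;Y_j)\le h(\alpha X_j+c_1X_{j+1}+Z_j)-h(c_1X_{j+1}+Z_j).
\]
Because $s|c_1|\ge1$, the first entropy is at most
$h(\alpha Q_j+c_1Q_{j+1})$. By data processing, the second is at least
$h(c_1Q_{j+1})-n\log(s|c_1|)$. So
$I(X_j;Y_j)\le D(\alpha Q_j,c_1Q_{j+1})+O(n)$, and Lemmas~\ref{lem:calc}
and~\ref{lem:compare} yield
\begin{equation}
R\le\tfrac1nD(\alpha Q_1,Q_1)+O(\bar\sigma+1).
\label{eq:direct}
\end{equation}

Let $p/q$ attain the supremum in~(\ref{eq:w}), and put $\eta=\alpha-p/q$. As
$\ell_P(p/q)>0$, we have $|\eta|<P^{-1/4}$. Hence $p\ne0$ and
$\log\max\{|p|,q\}=\log q+O(1)$. Apply Lemma~\ref{lem:calc}(c) to the sum
$\alpha Q_1=(p/q)Q_1+\eta Q_1$, and then parts (a) and (b). This gives
\[
D(\alpha Q_1,Q_1)\le D(pQ_1,qQ_1)+D(\eta Q_1,Q_1)+2D(Q_1,Q_1).
\]
The first term is $\Delta(Q_1)-n\log q$, and the third is $O(n\bar\sigma)$.
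The second satisfies
\[
D(\eta Q_1,Q_1)\le D(\eta Q_1,sZ_1')
\le\frac n2\log\Big(1+\eta^2\,\frac{P+s^2}{s^2}\Big)
\le n\log\big(1+|\eta|\sqrt P\big)+\frac n2 .
\]
We insert these bounds in~(\ref{eq:direct}) and use Lemma~\ref{lem:main}:
\[
R-\log\big(1+|\eta|\sqrt P\big)+\log q
\le\Big((2+\eps)\frac{\log q}{\log k}+O(1)\Big)\bar\sigma+O(1).
\]
By the choice of $p/q$,
\[
\tfrac14\log P-\log\big(1+|\eta|\sqrt P\big)=\ell_P(p/q)=w\log2q .
\]
In view of~(\ref{eq:good}), the left side of the previous inequality is thus
at least $(w+1)\log q-O(w)$. By Lemma~\ref{lem:w}, $q\to\infty$. Dividing by
$\log q$, we obtain
\[
\bar\sigma\ge(1-o(1))\,\frac{(w+1)\log k}{2+\eps}.
\]
Lemma~\ref{lem:rate} now gives
\[
2R\le\frac12\log\big((\alpha^2+k)P\big)+\Gamma-\frac w2\log k
+\frac\eps4(w+1)\log k+\frac12\log\Big(1+\frac1{ks^2}\Big)+o(w).
\]
Since $w\ge1/2$, and $\eps$ and $1/s$ can be taken arbitrarily small, the
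theorem is proved.\qed

\section{A three-user example with rational gains}
\label{sec:example}

Gaussian inputs restricted to public cosets are also useful when all gains are
rational. Consider the channel
\[
Y_1=X_1+X_2+X_3+Z_1,\qquad Y_2=2X_2+X_3+Z_2,\qquad Y_3=X_3+Z_3 .
\]
It was shown in~\cite{EO09} that its degrees-of-freedom lies between $1.19499$
and $1.4884$. The best lower bound that we know of is about
$1.27$~\cite{WSV15}. We show that
\begin{equation}
DoF\ \ge\ 1+\frac{\log3}{\log(81/2)}\ >\ 1.2968 .
\label{eq:example}
\end{equation}
A Gaussian construction for the related sum-difference problem, in which the
two variables may be dependent, is given in~\cite{SD26}.

We use the known formula~\cite{WSV15,SB16}
\begin{equation}
DoF=2-\inf\frac{H(U+V)}{H(2U+V)},
\label{eq:ratio}
\end{equation}
in which $U$ and $V$ range over independent discrete random variables of
finite entropy, not both constant. The first step is to improve a given pair
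by conditioning.

\begin{lemma}
\label{lem:hash}
Let $U,V$ be independent, integer valued, finitely supported and not both
constant. Then the infimum in~(\ref{eq:ratio}) is at most
\[
\frac{H(U+V)+H(2U+V)-H(U)-H(V)}{2H(2U+V)-H(U)-H(V)} .
\]
\end{lemma}
\begin{proof}
Let $\rho=H(U|2U+V)=H(U)+H(V)-H(2U+V)$, and let $\mb U,\mb V$ consist of $N$
independent copies of $U,V$. Choose a prime larger than the diameter of the
support of $U$. Linear Slepian--Wolf codes modulo this prime~\cite{Csi82} give
homomorphisms $\phi$ from $\Z^N$ to groups of size $2^{N\rho+o(N)}$ such that
$H(\mb U|2\mb U+\mb V,\phi(\mb U))=o(N)$. In particular,
\[
H(\phi(\mb U+\mb V))\ge H(\phi(\mb U))\ge N\rho-o(N).
\]
With $T=(\phi(\mb U),\phi(\mb V))$, it follows that
\begin{align*}
H(\mb U+\mb V|T)&\le N\big(H(U+V)-\rho\big)+o(N),\\
H(2\mb U+\mb V|T)&\ge H(\mb U,\mb V|T)-o(N)
\ge N\big(H(U)+H(V)-2\rho\big)-o(N).
\end{align*}
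For some value of $T$, the ratio of the two conditional entropies is at most
the ratio of these averages. Given that value, $\mb U$ and $\mb V$ are
independent. Map them to $\Z$ by a homomorphism that is injective on the
supports of $\mb U+\mb V$ and $2\mb U+\mb V$, and let $N\to\infty$.
\end{proof}

Now let $U$ and $V$ have probabilities proportional to $e^{-u^2/(4t^2)}$ and
$e^{-v^2/(2t^2)}$ on $\Z$. By Poisson summation, as $t\to\infty$ the
probability mass functions of $U$, $V$, $U+V$ and $2U+V$ agree, up to a
uniform factor $1+o(1)$, with the centered Gaussian densities of variances
$2t^2$, $t^2$, $3t^2$ and $9t^2$. Their entropies therefore differ from the
corresponding differential entropies by $o(1)$, and this remains true after a
sufficiently wide truncation. The ratio in Lemma~\ref{lem:hash} tends to
$\log(27/2)/\log(81/2)$, which proves~(\ref{eq:example}).

\section{Conclusion}
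\label{sec:conclusion}

For the symmetric GIFC with at least three users and an irrational gain, and
for the circulant channels of Theorem~\ref{thm:conv}, the term that follows
$(K/4)\log P$ in the sum capacity records the rational approximations of the
direct gain. Its range of oscillation determines the irrationality exponent,
and it converges exactly for the gains that satisfy the conclusion of Roth's
theorem.

Several questions remain. We have no closed form for $\Gamma$ when
$\alpha^2>k$, although its value does not affect the length of the interval in
Corollary~\ref{cor:roth}. The coprimality condition enters only through the
digit expansion in Lemma~\ref{lem:main}, and we expect that it can be replaced
by $\gcd(c_1,\ldots,c_{K-1})=1$. The circulant structure is used more
seriously, both to make the input laws identical in the main lemma and to
balance the receivers in the code construction. We therefore do not know
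whether $\CS(P)-(K/4)\log P$ converges for every channel in the first theorem
of~\cite{EO09}. Finally, the exact degrees-of-freedom of the channel in
Section~\ref{sec:example} is still unknown.

\end{document}
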